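\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}

\title{Convex Concentration through Products, Resolvents\\ and Deep Networks of Independent Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what remains of Talagrand's convex concentration inequality when nonlinear maps are applied, one after another, to $N$ independent bounded variables. In the usual scaling of random matrix theory, a fixed number of products of bounded matrices, well-conditioned inverses and smooth entry-wise maps costs only a constant. In particular, the resolvent of a bounded sample covariance matrix, at a fixed distance from the spectrum, is convexly concentrated in Frobenius norm at the Gaussian rate. Convex entry-wise maps, such as the ReLU, behave differently. For networks with contractive weights, convex $1$-Lipschitz activations, arbitrary widths and depth $o(\log N)$, the worst-case observable diameter is $N^{1/8+o(1)}$. At logarithmic depth it reaches the trivial bound $N^{1/4}$. The upper bound rests on a dimension-free inequality of Bourdaud--Meyer type on the discrete cube.
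\end{abstract}

\section*{Introduction}

Gaussian concentration is easy to use because it can be composed. A Lipschitz image of a Gaussian vector is again concentrated, so one can follow a long computation one operation at a time. This is how resolvents are handled, and it is why data produced by a deep network from a Gaussian seed fit into random matrix theory \cite{SLTC20}.

For a vector $\xi\in[0,1]^N$ with independent entries, a $1$-Lipschitz observation can fluctuate by $N^{1/4}$ \cite{Tal88}. It cannot fluctuate by more, because the squared Euclidean distance is at most the Hamming distance. Talagrand \cite{Tal88,Tal95} proved that convexity removes this loss. The vector $Z=\xi$ satisfies
\begin{equation}\label{eq:cc}
\forall t>0:\qquad \PP\big(|g(Z)-\E g(Z)|\ge t\big)\le Ce^{-c(t/\sigma)^2}\qquad\text{for all convex $1$-Lipschitz $g$},
\end{equation}
with $\sigma=1$. Here and below, $C$ and $c$ are positive universal constants, and $\sigma$ is called an observable diameter. Inequality \eqref{eq:cc} passes to affine images of $Z$, but it does not obviously pass to nonlinear ones.

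The usual remedy is to write each observation of interest as a difference of convex functions. This was done for linear spectral statistics in \cite{GZ00}, for traces of noncommutative polynomials in \cite{MS12} and for quadratic forms in \cite{Ada15}. Louart \cite{Lou22}, whose paper is our starting point, treated in this way products and the resolvent
\[
Q^z=\Big(zI_p-\frac1nXX^T\Big)^{-1}.
\]
The conclusions concern linear observations only: for instance, $\tr(AQ^z)$ has fluctuations $O(\|A\|)$. Being weaker than the hypothesis, they cannot be fed into a further nonlinear operation. Louart calls this the degeneracy of convex concentration.

Some nonlinear observations have been treated individually. Examples are suprema of quadratic forms \cite{KZ20}, convex functions of rank-one tensors \cite{Ver20,Hu26}, and the norm of the resolvent \cite{BvH24}. When the columns of $X$ are independent, bilinear forms of $Q^z$ are understood down to local scales \cite{MM26}. We ask instead whether Talagrand's inequality itself survives a composition of nonlinear maps, and how much is lost when it does not.

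Our first result says that for smooth operations there is no degeneracy.

\begin{theorem}[Smooth operations]\label{th:smooth}
Let $\xi\in[0,1]^N$ have independent entries and let $\kappa\ge1$. Let $Y_1,\dots,Y_m$ be real random matrices with at most $n$ rows and $n$ columns. Assume that each $Y_i$ has one of the following forms, with $a,b<i$:
\begin{enumerate}
\item a deterministic affine function of $(\xi/\sqrt n,Y_1,\dots,Y_{i-1})$, $\kappa$-Lipschitz for the Euclidean norms;
\item a product $Y_aY_b$;
\item an inverse $Y_a^{-1}$;
\item an entry-wise product $\sqrt n\,Y_a\odot Y_b$;
\item $\phi(\sqrt n\,Y_a)/\sqrt n$, where $\phi$ applies to each entry a function whose derivative is bounded by $\kappa$ and $\kappa$-Lipschitz.
\end{enumerate}
Let $\mathcal A$ be an event of probability at least $1/2$ on which the factors in (2) have spectral norm at most $\kappa$, the matrices in (3) have singular values in $[1/\kappa,\kappa]$, and the factors in (4) have entries bounded by $\kappa/\sqrt n$. Then, conditionally on $\mathcal A$, the matrix $Y_m$ satisfies \eqref{eq:cc} for the Frobenius norm with $\sigma=C_{m,\kappa}/\sqrt n$, where $C_{m,\kappa}$ depends only on $m$ and $\kappa$.
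\end{theorem}

This is the diameter one has for Gaussian $\xi$, and the factors may be dependent. For the resolvent, it replaces linear observations by convex ones and $\|A\|$ by $\|A\|_F/\sqrt n$ (Corollary~\ref{cor:resolvent}). We do assume more than \cite{Lou22}, where the concentration of products and resolvents is deduced from \eqref{eq:cc} for $X$. Proposition~\ref{pr:abstract} shows that \eqref{eq:cc} for $\xi$ would not suffice in Theorem~\ref{th:smooth}.

Our main result concerns maps that need not be smooth. A \emph{network of depth $L$} is a recursion
\begin{equation}\label{eq:net}
Z_0=\xi,\qquad Z_l=\phi_l(W_lZ_{l-1}),\qquad 1\le l\le L.
\end{equation}
The $W_l$ are deterministic matrices of arbitrary sizes with spectral norm $\|W_l\|\le1$. Each $\phi_l$ applies to every entry a real $1$-Lipschitz function, called an activation. Activations may vary from entry to entry, so biases are included. A \emph{ReLU network} has activations of the form $y\mapsto(y+b)_+$. For Gaussian $\xi$, every network has observable diameter $1$.

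\begin{theorem}[Deep networks]\label{th:net}
Let $N\ge2$, let $\xi\in[0,1]^N$ have independent entries, and consider networks \eqref{eq:net}.
\begin{enumerate}
\item[(a)] If all activations have a $\kappa$-Lipschitz derivative, $Z_L$ satisfies \eqref{eq:cc} with $\sigma=(1+\kappa/2)^L$.
\item[(b)] If all activations are convex, $Z_L$ satisfies \eqref{eq:cc} with
\[
\sigma=N^{1/8}\exp\big(C\sqrt{L\log N}\big).
\]
If moreover $L=1$ and $\xi$ is uniform on $\{0,1\}^N$, one can take $\sigma=N^{1/8}$.
\item[(c)] Let $\xi$ be uniform on $\{0,1\}^N$ with $N$ large enough. There are networks and convex $1$-Lipschitz functions $g$ such that the standard deviation of $g(Z_L)$ is at least
\begin{itemize}
\item $cN^{1/8}$, for a ReLU network of any prescribed depth $L\ge1$, with $g$ linear if $L\ge2$;
\item $cN^{1/4}$, for a network of depth at most $\log_2N$ with convex activations, and $g$ linear;
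\item $cN^{(1-\beta)/4}$, for any $\beta\in(0,1)$, with $L=1$, $g$ linear, and an activation (depending on $N$) whose derivative is $\beta$-H\"older with constant $1$.
\end{itemize}
\end{enumerate}
\end{theorem}

So one ReLU layer already destroys Talagrand's inequality, but further layers do not increase the exponent $1/8$ until the depth is of order $\log N$. The last item shows that the smoothness required in (a) cannot be lowered on the H\"older scale. We do not know the best form of the subpolynomial factor in (b).

Part (b) needs a quantity that can be propagated through both linear and convex layers. We use a fractional Sobolev seminorm on the discrete cube. Bourdaud and Meyer \cite{BM91}, and Oswald \cite{Osw92}, showed that $u\mapsto|u|$ is bounded on the Euclidean spaces $H^s$ for $0<s<3/2$. Theorem~\ref{th:sobolev} proves such a bound on the cube, with a constant independent of the dimension. Regularity $s$ leads to the diameter $N^{(2-s)/4}$, and $s=3/2$ gives the exponent $1/8$.

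We first give a sufficient condition for convex concentration (\textbf{Section 1}) and check that smooth operations preserve it (\textbf{Section 2}). We then construct the networks that degenerate (\textbf{Section 3}) and prove the upper bound for convex activations (\textbf{Section 4}). An estimate on random walks is left to the appendix.

\section{Definitions and a sufficient condition}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\sd$ for the standard deviation. Spaces of matrices are regarded as real Euclidean spaces with the Frobenius norm. We borrow the following notation from \cite{Lou22}.

\begin{definition}
A random vector $Z$ in a Euclidean space is \emph{convexly concentrated} with observable diameter $\sigma$, written $Z\propto_c\mathcal E_2(\sigma)$, if it satisfies \eqref{eq:cc}.
\end{definition}

Up to the values of $C$ and $c$, this is equivalent to requiring, for all closed convex sets $K$,
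\begin{equation}\label{eq:set}
\forall t>0:\qquad \PP(Z\in K)\,\PP\big(d(Z,K)\ge t\big)\le Ce^{-c(t/\sigma)^2}.
\end{equation}
In one direction, take $g=d(\cdot,K)$. In the other, take $K=\{g\le\mu\}$ and $K=\{g\le\mu-t\}$, where $\mu$ is a median of $g(Z)$. The second argument also covers quasi-convex $g$.

This class is not stable under products, even for bounded vectors.

\begin{proposition}\label{pr:abstract}
There is a centered $X\in[-1,1]^N$ with $X\propto_c\mathcal E_2(1)$ such that, for large $N$,
\[
\sd\big(\|\mathbf 1-X\odot X\|\big)\ge cN^{1/4}.
\]
\end{proposition}

\begin{proof}
Let $X^0$ be uniform on $\{-1,1\}^N$. Obtain $X^1$ by replacing each entry by $0$, independently with probability $N^{-1/2}$. Let $X$ be $X^0$ or $X^1$ according to an independent fair coin. Talagrand's theorem applies to both $X^0$ and $X^1$. Since $\E[X^0|X^1]=X^1$ and $\E[X^1|X^0]=(1-N^{-1/2})X^0$, Jensen's inequality gives
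\[
\E g(X^0)-1\le\E g(X^1)\le\E g(X^0)
\]
for every convex $1$-Lipschitz $g$. Hence $X\propto_c\mathcal E_2(1)$. According to the coin, $\|\mathbf 1-X\odot X\|^2$ is either $0$ or binomial with mean $\sqrt N$.
\end{proof}

Up to an error $1/2$, this observation is the supremum of the centered quadratic forms given by diagonal matrices of Frobenius norm one. Thus \eqref{eq:cc} does not imply the uniform Hanson--Wright inequality, a question raised after Theorem 2.4 of \cite{Ada15}.

To obtain a stable class, we keep track of the underlying independent variables.

\begin{definition}
Let $F$ be a measurable map from $[0,1]^N$ to a Euclidean space. For $x,x'\in[0,1]^N$, let $x^{(j)}$ be $x$ with its $j$-th entry replaced by $x'_j$. The \emph{discrete Jacobian} $\Delta F(x,x')$ is the matrix with columns $\Delta_jF=F(x^{(j)})-F(x)$. We set
\[
[F]=\sup_{x,x'}\|\Delta F(x,x')\|.
\]
\end{definition}

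This is a seminorm, and $[(F,G)]\le[F]+[G]$. The identity has seminorm $1$, and $[\Lambda\circ F]\le\kappa[F]$ when $\Lambda$ is affine and $\kappa$-Lipschitz.

\begin{proposition}\label{pr:criterion}
If $\xi\in[0,1]^N$ has independent entries and $[F]\le\sigma$, then $F(\xi)\propto_c\mathcal E_2(\sigma)$.
\end{proposition}

We follow the entropy proof of the convex distance inequality by Boucheron, Lugosi and Massart \cite{BLM09}. One more step is needed, because our squared distance does not have bounded increments.

\begin{proof}
Take $\sigma=1$, $Z=F(\xi)$ and a nonempty closed convex set $K$. Let $a$ be the difference between $Z$ and its projection on $K$, and let $f=\|a\|^2=d(Z,K)^2$, a bounded random variable. Let $\xi'$ be an independent copy of $\xi$, write $\Delta_j=\Delta_jF(\xi,\xi')$, and let $f_j$ be the value of $f$ at $\xi^{(j)}$. The function $d(\cdot,K)^2$ is convex with gradient $2a$ at $Z$, and $f_j\le\|a+\Delta_j\|^2$. Therefore
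\begin{equation}\label{eq:incr}
2\langle a,\Delta_j\rangle\le f_j-f\le2\langle a,\Delta_j\rangle+1,\qquad\sum_j\langle a,\Delta_j\rangle^2\le f.
\end{equation}
In particular $\sum_j(f-f_j)_+^2\le4f$. The tensorization of entropy gives, for all real $\lambda$ (see \cite{BLM03}),
\[
\Ent(e^{\lambda f})\le\sum_j\E\big[e^{\lambda f}(\lambda f-\lambda f_j)_+^2\big].
\]
For $\lambda\ge0$, the right side is at most $4\lambda^2\E[fe^{\lambda f}]$.

For $-1/4\le\lambda\le0$ we split the terms. If $f_j-f>2$, then \eqref{eq:incr} gives $f_j-f\le4\langle a,\Delta_j\rangle$, so these terms contribute at most $16\lambda^2\E[fe^{\lambda f}]$. If $0\le f_j-f\le2$, then $e^{\lambda f}\le2e^{\lambda f_j}$. Since $(f,f_j)$ is exchangeable, these terms contribute at most
\[
2\lambda^2\sum_j\E\big[e^{\lambda f}(f-f_j)_+^2\big]\le8\lambda^2\E[fe^{\lambda f}].
\]

Hence $\psi(\lambda)=\log\E e^{\lambda f}$ satisfies $(\psi(\lambda)/\lambda)'\le24\psi'(\lambda)$ for $|\lambda|\le1/4$. Integrating over $[-1/48,1/48]$, we get
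\[
\psi(1/48)\le-3\psi(-1/48)\le-3\log\PP(Z\in K).
\]
By Markov's inequality, $\PP(Z\in K)^3\,\PP(d(Z,K)\ge t)\le e^{-t^2/48}$. This implies \eqref{eq:set} with $C=1$ and $c=1/144$.
\end{proof}

\section{Convex concentration through smooth operations}

The discrete Jacobian obeys the chain rule up to terms of higher order. We bound those terms in spectral norm.

\begin{proposition}[Entry-wise maps]\label{pr:entry}
Let $\phi$ apply to each entry a function whose derivative is bounded by $a_1$ and $a_2$-Lipschitz. Let $\delta=\sup_{x,x',j}\|\Delta_jF\|$, so that $\delta\le[F]$. Then
\[
[\phi(F)]\le\big(a_1+\tfrac12a_2\delta\big)[F].
\]
\end{proposition}

\begin{proof}
We have $\Delta\phi(F)=\diag(\phi'(F(x)))\Delta F+R$, with $|R_{kj}|\le\frac12a_2(\Delta F)_{kj}^2$. The absolute row sums of $R$ are at most $\frac12a_2[F]^2$ and its absolute column sums are at most $\frac12a_2\delta^2$. By Schur's test, $\|R\|$ is at most the geometric mean of these bounds.
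\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:net}(a)]
Each $W_lZ_{l-1}$ is a $1$-Lipschitz function of $\xi$, so $\delta\le1$ at every layer. Thus $[Z_l]\le(1+\kappa/2)[Z_{l-1}]$, and Proposition~\ref{pr:criterion} applies.
\end{proof}

\begin{proposition}[Products]\label{pr:product}
Let $F,G$ take values in real matrices of sizes at most $n$ and of spectral norm at most $\kappa$. Then
\[
[FG]\le\kappa([F]+[G])+\sqrt n\,[F][G].
\]
\end{proposition}

\begin{proof}
Consider real or complex matrices $A_j,B_j$ whose products $A_jB_j$ have inner dimension at most $n$. Let $\mathbf A,\mathbf B$ be the matrices whose $j$-th columns list the entries of $A_j$ and $B_j$. We claim that, for $w\in\R^N$,
\begin{equation}\label{eq:bilinear}
\Big\|\sum_jw_jA_jB_j\Big\|_F\le\sqrt n\,\|\mathbf A\|\,\|\mathbf B\|\,\|w\|.
\end{equation}
Indeed, $T=\mathbf A\diag(w)\mathbf B^T$ satisfies $\|T\|_F\le\|\mathbf A\|\|\mathbf B\|\|w\|$. The $(a,b)$ entry of the sum is $\sum_kT_{(a,k),(k,b)}$, and the Cauchy--Schwarz inequality in $k$ proves the claim. Now apply it to the last term of
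\[
\Delta_j(FG)=(\Delta_jF)G(x)+F(x)\Delta_jG+\Delta_jF\,\Delta_jG.\qedhere
\]
\end{proof}

\begin{proposition}[Functional calculus]\label{pr:calculus}
Let $H$ take values in real symmetric matrices of size at most $n$, with $[H]\le\sigma$. For every smooth compactly supported $\psi$,
\[
[\psi(H)]\le C_\psi\,\sigma(1+n\sigma^2).
\]
\end{proposition}

\begin{proof}
Fix $z$ with $\eta=|\Im z|>0$. Write $\Delta_j=\Delta_jH$, $G=(z-H(x))^{-1}$ and $G_j=(z-H(x^{(j)}))^{-1}$. The resolvent identity gives
\[
G_j-G=G\Delta_jG+G\Delta_jG\Delta_jG+G\Delta_jG\Delta_jG\Delta_jG_j.
\]
Multiply by $w_j$, where $\|w\|=1$, and sum over $j$. The first term has Frobenius norm at most $\sigma/\eta^2$. By \eqref{eq:bilinear} with $A_j=\Delta_j$ and $B_j=G\Delta_j$, the second has norm at most $\sqrt n\sigma^2/\eta^3$. Since $\Delta H$ has rank at most $n^2$, we have $\sum_j\|\Delta_j\|_F^2\le n^2\sigma^2$. The third term therefore has norm at most $\eta^{-4}\sum_j|w_j|\|\Delta_j\|_F^3\le n\sigma^3/\eta^4$. Thus
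\[
[(z-H)^{-1}]\le\frac\sigma{\eta^2}+\frac{\sqrt n\,\sigma^2}{\eta^3}+\frac{n\sigma^3}{\eta^4}.
\]
By the Helffer--Sj\"ostrand formula \cite[Chapter 2]{Dav95}, $\psi(H)=\int_{\mathbb C}\rho(z)(z-H)^{-1}d^2z$ for a compactly supported function $\rho$ with $|\rho(z)|\le C_\psi|\Im z|^4$. Integrating the last bound ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
We construct by induction maps $F_i$, defined on all of $[0,1]^N$, such that $F_i(\xi)=Y_i$ on $\mathcal A$ and $[F_i]\le C_{i,\kappa}/\sqrt n$.

Form (1) is immediate. Form (5) follows from Proposition~\ref{pr:entry} with $a_1=\kappa$ and $a_2=\kappa\sqrt n$. Form (4) reduces to these two by the identity $4ab=(a+b)^2-(a-b)^2$, once the square is extended affinely outside $[-2\kappa,2\kappa]$.

For forms (2) and (3), consider
\[
H_a=\begin{pmatrix}0&F_a\\F_a^T&0\end{pmatrix}.
\]
By Proposition~\ref{pr:calculus}, $[\psi(H_a)]=O(1/\sqrt n)$ for any fixed smooth compactly supported $\psi$. For an inverse, choose $\psi(y)=1/y$ when $1/\kappa\le|y|\le\kappa$. The lower left block of $\psi(H_a)$ then equals $Y_a^{-1}$ on $\mathcal A$. For a product, choose $\psi(y)=y$ when $|y|\le\kappa$. The upper right block of $\psi(H_a)$ then equals $Y_a$ on $\mathcal A$, and its spectral norm is at most $\sup|\psi|$ everywhere. Do the same for $Y_b$ and apply Proposition~\ref{pr:product}.

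By Proposition~\ref{pr:criterion},\ $F_m(\xi)$ satisfies \eqref{eq:set}. Conditioning on $\mathcal A$ multiplies the left side of \eqref{eq:set} by at most $4$.
\end{proof}

\begin{corollary}\label{cor:resolvent}
Let $\xi\in[0,1]^N$ have independent entries, and let the real $p\times n$ matrix $X$ be a $\kappa$-Lipschitz affine function of $\xi$. Assume that $p\le\kappa n$, $|z|\le\kappa$, and that
\[
\mathcal A=\big\{\|X\|\le\kappa\sqrt n,\ d\big(z,\mathrm{Sp}(\tfrac1nXX^T)\big)\ge1/\kappa\big\}
\]
has probability at least $1/2$. Then $(Q^z\mid\mathcal A)\propto_c\mathcal E_2(C_\kappa/\sqrt n)$ for the Frobenius norm.
\end{corollary}

\begin{proof}
Represent $zI_p-\frac1nXX^T$ as a real matrix of size $2p$, and use forms (1), (2) and (3) of Theorem~\ref{th:smooth}.
\end{proof}

\section{Degeneracy through convex activations}\label{se:lower}

The three examples of Theorem~\ref{th:net}(c) share the same first matrix. It places all the entries on one lattice, shifted by a common random amount. A nonlinear map can then read this shift in many entries at once.

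Let $r$ be the largest power of $2$ with $r^2\le N$. Discarding the extra variables, we may assume that $N=r^2$. Index the entries of $\xi$ by the points of the affine plane over the field with $r$ elements. This plane has $m=r^2+r$ lines of $r$ points each, divided into $r+1$ classes of parallel lines. Every point lies on $r+1$ lines and two distinct points lie on exactly one, so the $m\times N$ incidence matrix $A$ satisfies $A^TA=rI_N+\mathbf 1\mathbf 1^T$.

Let $\Pi$ be the orthogonal projection on $\mathbf 1^\perp$, and let $R=r^{-1/2}A\Pi$. Then $R^TR=\Pi$, so $\|R\|=1$. Moreover,
\begin{equation}\label{eq:radon}
(R\xi)_k=\frac{\Sigma_k-\Theta}{\sqrt r},\qquad \Sigma_k=(A\xi)_k\in\mathbb Z,\qquad\Theta=\frac1r\sum_{j=1}^N\xi_j.
\end{equation}
The number $r/2$ is an integer, and $\Theta-r/2$ converges in law to a centered Gaussian variable of variance $1/4$.

\begin{lemma}\label{le:bump}
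Let $a=1/(4\sqrt r)$ and define $y\in\R^m$ by $y_k=(a-|(R\xi)_k|)_+$. For large $r$, both events $\{y=0\}$ and $\{\|y\|\ge cN^{1/8}\}$ have probability at least $c$.
\end{lemma}

\begin{proof}
By \eqref{eq:radon}, $y=0$ whenever $1/4\le|\Theta-r/2|\le3/4$.

Let $\mathcal N$ be the number of lines with $\Sigma_k=r/2$, and let $q=\binom r{r/2}2^{-r}\ge(2r)^{-1/2}$. Sums along parallel lines are independent. The triangle inequality over the classes therefore gives
\[
\E\mathcal N=(r+1)rq,\qquad\sd(\mathcal N)\le(r+1)\sqrt{rq}.
\]
Since $rq\to\infty$, we have $\mathcal N\ge r^{3/2}/3$ with probability tending to $1$. If in addition $|\Theta-r/2|\le1/8$, each of these lines has $y_k\ge1/(8\sqrt r)$. Then $\|y\|\ge cr^{1/4}=cN^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:net}(c)]
For real $h$ we have $(a-|h|)_+=(h+a)_+-2h_++(h-a)_+$. Let $W_1$ consist of three stacked copies of $R/\sqrt3$. With suitable biases, a ReLU layer gives
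\[
Z_1=\frac1{\sqrt3}\big((R\xi+a)_+,\,(R\xi)_+,\,(R\xi-a)_+\big).
\]
The matrix $T=(I_m,-2I_m,I_m)/\sqrt6$ has norm $1$, and $TZ_1=y/\sqrt{18}$. Lemma~\ref{le:bump} settles the case $L=1$, with $g(z)=\|Tz\|$.

For $L=2$, let $E$ be the $2^m\times m$ matrix whose rows are all the sign vectors. Take $W_2=2^{-m/2}ET$, no bias, and $g(z)=2^{-m/2}\langle\mathbf 1,z\rangle$. Then $\|W_2\|=1$, and $g(Z_2)$ is the average of $\langle\theta,y\rangle_+/\sqrt{18}$ over $\theta\in\{-1,1\}^m$. This vanishes when $y=0$, and it is at least $c\|y\|$ by Khintchine's inequality. For larger $L$, append layers with $W_l=I$ and no bias, which leave nonnegative vectors unchanged.

For the second item we use repeated folding, as in \cite{Tel16}. Starting from $h\in[-r,r]$, apply successively the convex maps
\[
|\cdot|,\quad|\cdot-r/2|,\quad|\cdot-r/4|,\quad\dots,\quad|\cdot-1|,\quad|\cdot-1/2|.
\]
Each map halves the range, and all but the last preserve the distance to $\mathbb Z$. The result is $1/2-d(h,\mathbb Z)$. Rescale these maps by $r^{-1/2}$ and apply them to $R\xi$. After $L=\log_2r+2$ layers, every entry equals $r^{-1/2}(1/2-d(\Theta,\mathbb Z))$. With $g(z)=\langle\mathbf 1,z\rangle/\sqrt m$ we obtain
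\begin{equation}\label{eq:deep}
g(Z_L)=\sqrt{r+1}\,\big(1/2-d(\Theta,\mathbb Z)\big),
\end{equation}
whose standard deviation is of order $N^{1/4}$.

For the last item, keep this $g$ and take $W_1=R$ and $\phi(h)=(2\pi)^{-2}r^{-(1+\beta)/2}\cos(2\pi\sqrt r\,h)$. Then $|\phi'|\le1$ and
\[
|\phi'(h)-\phi'(h')|\le r^{-\beta/2}\min(1,\sqrt r|h-h'|)\le|h-h'|^\beta.
\]
By \eqref{eq:radon}, $g(Z_1)=(2\pi)^{-2}\sqrt m\,r^{-(1+\beta)/2}\cos(2\pi\Theta)$. Its standard deviation is of order $r^{(1-\beta)/2}$.
\end{proof}

\section{Concentration of deep networks with convex activations}

Until Section~\ref{se:conclusion} we work on $\{-1,1\}^N$ with the uniform measure. For a scalar or vector-valued function $u$, we write $\|u\|_2=(\E\|u\|^2)^{1/2}$. Its Walsh expansion is $u=\sum_S\hat u(S)x_S$, where $x_S=\prod_{j\in S}x_j$. Let $x^j$ be $x$ with its $j$-th sign reversed, and set
\[
\nabla_ju(x)=u(x^j)-u(x),\qquad\cL=\sum_j\nabla_j,\qquad P_t=e^{t\cL},\qquad\omega_u(t)=\|u-P_tu\|_2.
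\]
Thus $P_t$ is a Markov semigroup, with $P_tx_S=e^{-2t|S|}x_S$. The Walsh expansion shows that, for integers $k\ge1$,
\begin{equation}\label{eq:omega}
\omega_u(kt)\le k\,\omega_u(t),\qquad|\omega_u(t)-\omega_v(t)|\le\|u-v\|_2,\qquad t\|\cL P_tu\|_2\le\omega_u(t).
\end{equation}

\subsection{Fractional regularity through a convex function}

For $0<s<2$, define the seminorm $\|u\|_{H^s}^2=\sum_S|S|^s\|\hat u(S)\|^2$. Again by the Walsh expansion,
\begin{equation}\label{eq:besov}
\omega_u(t)\le2t^{s/2}\|u\|_{H^s},\qquad\int_0^\infty\omega_u(t)^2\frac{dt}{t^{1+s}}=c_s\|u\|_{H^s}^2,
\end{equation}
where $c_s\in(0,\infty)$ depends only on $s$.

\begin{theorem}\label{th:sobolev}
Let $1\le s<3/2$. For every $N$, every $u:\{-1,1\}^N\to\R$ and every convex $1$-Lipschitz $\phi:\R\to\R$,
\[
\|\phi(u)\|_{H^s}\le\Gamma_s\|u\|_{H^s},\qquad\Gamma_s=2\exp\Big(\frac C{3-2s}\Big).
\]
\end{theorem}

Along the Markov process of $P_t$, a function of low degree behaves for a short time like a centered random walk. We therefore start from an inequality for random walks, proved in the appendix. It is essential that its constants do not depend on the law of the steps.

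\begin{lemma}\label{le:walk}
There are a universal integer $\Lambda\ge1$ and a universal constant $C$ with the following property. Let $T_m$ be the sum of $m$ i.i.d.\ centered real variables, and let $j_m(y)=\E|y+T_m|-|y|$. For every $y\in\R$ and every integer $M\ge1$,
\[
\frac1M\sum_{m=0}^{M-1}\E\,j_1(y+T_m)^2\le CM^{-3/2}\,\E\,j_{\Lambda M}(y+T_M)^2.
\]
\end{lemma}

\begin{proposition}\label{pr:twoscale}
There is a universal $C_1\ge1$ such that, for every real-valued $u$, every $t>0$ and every integer $M\ge1$,
\[
\omega_{|u|}(t)\le C_1M^{-3/4}\,\omega_{|u|}(Mt)+C_1\,\omega_u(Mt).
\]
\end{proposition}

\begin{proof}
Set $\tau=Mt$, $v=\sum_{|S|\le1/\tau}\hat u(S)x_S$ and $\ell=\|\cL v\|_2$. Since $1-e^{-2a}\ge\frac12\min(a,1)$ for $a\ge0$,
\begin{equation}\label{eq:lowdeg}
\|u-v\|_2\le2\omega_u(\tau),\qquad\tau\ell\le4\omega_u(\tau).
\end{equation}

\emph{Approximation by a random walk.} Let $x$ be uniform, and let $\nu_1,\dots,\nu_N$ be Poisson processes of rate $1$, independent of each other and of $x$. The process $X_r=((-1)^{\nu_j(r)}x_j)_j$ is stationary, with semigroup $P_r$. Write $\nabla v=(\nabla_jv)_j$ and set
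\[
Y_r=v(x)+\sum_j(\nu_j(r)-r)\nabla_jv(x).
\]
As $\nabla_jv=-2\sum_{S\ni j}\hat v(S)x_S$, we have
\begin{equation}\label{eq:grad}
\E\|\nabla v(X_r)-\nabla v(x)\|^2=8\sum_S|S|(1-e^{-2r|S|})\hat v(S)^2\le4r\ell^2.
\end{equation}
Summing the jumps of $v(X_\cdot)$ gives
\[
v(X_r)-Y_r=\int_0^r\cL v(X_a)\,da+\sum_j\int_0^r\big(\nabla_jv(X_{a-})-\nabla_jv(x)\big)\,(d\nu_j(a)-da).
\]
The first term has $L^2$ norm at most $r\ell$. By \eqref{eq:grad} and the isometry for compensated Poisson integrals, the second has $L^2$ norm at most $\sqrt2\,r\ell$. Hence
\begin{equation}\label{eq:lin}
\|v(X_r)-Y_r\|_2\le3r\ell.
\end{equation}

\emph{Use of stationarity.} For $h>0$, $y\in\R$ and $d\in\R^N$, define the deterministic function
\[
J_h(y,d)=\E\Big|y+\sum_j(\nu_j(h)-h)d_j\Big|-|y|.
\]
It satisfies $|J_h(y,d)-J_h(y',d')|\le2|y-y'|+\sqrt h\,\|d-d'\|$. Conditioning on $x$ and using \eqref{eq:lin}, we get
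\[
\big\|P_h|v|-|v|-J_h(v,\nabla v)\big\|_2\le3h\ell.
\]
The variable $J_h(v(X_r),\nabla v(X_r))$ has the same law as $J_h(v,\nabla v)$. By \eqref{eq:grad} and \eqref{eq:lin}, it is within $6r\ell+2\sqrt{hr}\,\ell$ of $J_h(Y_r,\nabla v(x))$ in $L^2$. Therefore, for $h,r\le\Lambda\tau$,
\begin{equation}\label{eq:station}
\Big|\,\big\|J_h(Y_r,\nabla v(x))\big\|_2-\omega_{|v|}(h)\Big|\le11\Lambda\tau\ell.
\end{equation}

\emph{Conclusion.} Given $x$, the sequence $(Y_{mt})_{m\ge0}$ is a centered random walk started at $v(x)$. Its functions $j_m$ are $J_{mt}(\cdot,\nabla v(x))$. Apply Lemma~\ref{le:walk} conditionally on $x$ and take expectations:
\[
\min_{0\le m<M}\big\|J_t(Y_{mt},\nabla v(x))\big\|_2\le CM^{-3/4}\big\|J_{\Lambda\tau}(Y_\tau,\nabla v(x))\big\|_2.
\]
With \eqref{eq:station}, this gives $\omega_{|v|}(t)\le CM^{-3/4}\omega_{|v|}(\Lambda\tau)+C\tau\ell$. The proposition follows from \eqref{eq:omega}, \eqref{eq:lowdeg} and $\||u|-|v|\|_2\le\|u-v\|_2$.
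\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sobolev}]
Take the norm of $L^2(t^{-1-s}dt)$ in Proposition~\ref{pr:twoscale}. By \eqref{eq:besov},
\[
\big\||u|\big\|_{H^s}\le C_1M^{s/2-3/4}\big\||u|\big\|_{H^s}+C_1M^{s/2}\|u\|_{H^s}.
\]
For $M=\lceil(2C_1)^{4/(3-2s)}\rceil$, the first coefficient is at most $1/2$. All the seminorms are finite, so we can absorb this term. This proves the theorem for $\phi=|\cdot|$.

In general, let $-1\le a\le b\le1$ be the limits at $\mp\infty$ of the right derivative $\phi'$. Then
\[
\phi(y)=\phi(0)+\frac{a+b}2\,y+\frac12\int\big(|y-\theta|-|\theta|\big)\,d\phi'(\theta),\qquad\frac{|a+b|}2+\frac{b-a}2\le1.
\]
Since constants have seminorm zero, Minkowski's inequality ends the proof.
\end{proof}

\subsection{The linear Walsh coefficients of a network}

Fix $L$. Let $\mathcal F_N$ be the convex hull of the functions $g(Z_L)$ on $\{-1,1\}^N$, where $g$ is convex and $1$-Lipschitz and $Z_L$ is a network with convex activations and input $Z_0=x$. Shifts can be absorbed in the activations of the first layer. Hence these classes are stable under reversing the sign of a variable, and fixing a variable sends $\mathcal F_N$ into $\mathcal F_{N-1}$.

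\begin{proposition}\label{pr:level1}
For $1\le s<3/2$, $N\ge1$ and $f\in\mathcal F_N$,
\begin{equation}\label{eq:level1}
\sum_{j=1}^N\big|\E[x_jf]\big|\le KN^{1-s/4},\qquad K=10\,\Gamma_s^L.
\end{equation}
If $L=1$, this also holds with $s=3/2$ and $K=10$.
\end{proposition}

\begin{proof}
By convexity and sign reversals, it suffices to bound $\sum_j\E[x_jf]$ from above for $f=g(Z_L)$. Let $t=N^{-1/2}$, and insert the smoothing $P_t$ after each layer:
\[
U_0=x,\qquad V_l=\phi_l(W_lU_{l-1}),\qquad U_l=P_tV_l,\qquad e_l=\omega_{V_l}(t).
\]
The layers are $1$-Lipschitz. Together with \eqref{eq:omega}, this gives
\begin{equation}\label{eq:surrogate}
\|Z_L-U_L\|_2\le\sum_{l=1}^Le_l,\qquad\|\cL U_l\|_2\le\sqrt N\,e_l\quad(l\ge1).
\end{equation}

Introduce $\cD=\sum_jx_j\nabla_j$. It lowers the degree by one, so $\cD P_t=e^{-2t}P_t\cD$. Also, $\|\cD U_0\|_2=\|\cL U_0\|_2=2\sqrt N$. For a real-valued $u$ and a convex $1$-Lipschitz $\phi$, the remainders $R_j=\nabla_j\phi(u)-\phi'(u)\nabla_ju$ are nonnegative. Hence
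\[
|\cD\phi(u)-\phi'(u)\cD u|\le\sum_jR_j=\cL\phi(u)-\phi'(u)\cL u,
\]
and so $|\cD\phi(u)|\le|\cD u|+|\cL u|+\cL\phi(u)$. The last term carries no absolute value, so applying the positive operator $P_t$ gives
\[
|\cD P_t\phi(u)|\le P_t|\cD u|+P_t|\cL u|+\cL P_t\phi(u).
\]
Use this for each entry $u$ of $W_lU_{l-1}$, and recall that $\|W_l\|\le1$:
\[
\|\cD U_l\|_2\le\|\cD U_{l-1}\|_2+\|\cL U_{l-1}\|_2+\|\cL U_l\|_2.
\]
Summing over $l$ and using \eqref{eq:surrogate}, we obtain
\begin{equation}\label{eq:drift}
\|\cD U_L\|_2+\|\cL U_L\|_2\le\sqrt N\Big(4+2\sum_{l=1}^Le_l\Big).
\end{equation}

Let $\tilde f=g(U_L)$, and let $a(x)$ be a subgradient of $g$ at $U_L(x)$. Then $\|a\|\le1$ and $\nabla_j\tilde f\ge\langle a,\nabla_jU_L\rangle$. Since $1+x_j\ge0$,
\[
\sum_j\E[x_j\tilde f]=-\frac12\sum_j\E\big[(1+x_j)\nabla_j\tilde f\big]\le-\frac12\E\langle a,\cL U_L+\cD U_L\rangle.
\]
We also have $\sum_j\E[x_j(f-\tilde f)]\le\sqrt N\|Z_L-U_L\|_2$. With \eqref{eq:surrogate} and \eqref{eq:drift}, these two bounds give
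\begin{equation}\label{eq:core}
\sum_j\E[x_jf]\le2\sqrt N\Big(1+\sum_{l=1}^Le_l\Big).
\end{equation}

It remains to bound $e_l$. We have $\|U_0\|_{H^s}=\sqrt N$, and both $W_l$ and $P_t$ contract this seminorm. Theorem~\ref{th:sobolev}, applied entry by entry, gives $\|V_l\|_{H^s}\le\Gamma_s^l\sqrt N$. By \eqref{eq:besov}, $e_l\le2\Gamma_s^lN^{1/2-s/4}$. Since $\Gamma_s\ge2$, \eqref{eq:level1} follows.

For $L=1$ we argue directly. Let $u=\langle w,x\rangle$, where $w$ is a row of $W_1$. The gap $J=P_t\phi(u)-\phi(P_tu)$ satisfies
\[
0\le J\le\big(P_t(u^2)-(P_tu)^2\big)^{1/2}\le2\sqrt t\,\|w\|,\qquad\E J\le\|u-P_tu\|_2\le2t\|w\|.
\]
Thus $\|J\|_2\le2t^{3/4}\|w\|$ and $\omega_{\phi(u)}(t)\le4t^{3/4}\|w\|$. Since $\|W_1\|_F\le\sqrt N$, we get $e_1\le4N^{1/8}$, and \eqref{eq:core} concludes.
\end{proof}

\subsection{From linear coefficients to concentration}\label{se:conclusion}

\begin{proof}[Proof of Theorem~\ref{th:net}(b)]
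Let $s$ and $K$ be as in Proposition~\ref{pr:level1}. We first show that, for $f\in\mathcal F_N$ and $\lambda\in\R$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(f-\E f)}\le\frac{\lambda^2K^2}2\sum_{k=1}^Nk^{-s/2}\le2\lambda^2K^2N^{1-s/2}.
\end{equation}
By \eqref{eq:level1}, some index $j$ satisfies $|\E[x_jf]|\le KN^{-s/4}$. Condition on $x_j$. Both restrictions of $f$ belong to $\mathcal F_{N-1}$, and $\E[f|x_j]-\E f=x_j\E[x_jf]$. Induction on $N$ and the bound $\cosh a\le e^{a^2/2}$ give the first inequality. The second holds because $s\le3/2$. With $s=3/2$, this proves the statement for $L=1$ and uniform $\xi$.

For general $\xi$, write $\xi_j=q_j(\theta_j)$, where the $\theta_j$ are independent and uniform on $[0,1]$ and each $q_j:[0,1]\to[0,1]$ is nondecreasing. Let $B=\lceil\log_2N\rceil$. Truncate $\theta_j$ to its first $B$ binary digits, and let $\bar\xi_j$ be the value of $q_j$ at the truncated point. Monotonicity gives $0\le\xi_j-\bar\xi_j\le1$ and $\E[\xi_j-\bar\xi_j]\le2^{-B}\le1/N$. Hence
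\begin{equation}\label{eq:round}
\E e^{\|\xi-\bar\xi\|^2}\le(1+2/N)^N\le e^2.
\end{equation}

Let $f=g\circ Z_L$, a $1$-Lipschitz function on $\R^N$. Group the digits into $B$ independent blocks, the $b$-th block consisting of the $b$-th digits of $\theta_1,\dots,\theta_N$. Encode one block by $x\in\{-1,1\}^N$ and fix the others. Then $\bar\xi_j$ is an affine function of $x_j$ with slope at most $1/2$ in absolute value, so $f(\bar\xi)$ belongs to $\mathcal F_N$. The same is true of its average over the later blocks. Applying \eqref{eq:mgf} to each increment of the Doob martingale of the blocks gives
\[
\log\E e^{\lambda(f(\bar\xi)-\E f(\bar\xi))}\le2\lambda^2BK^2N^{1-s/2}.
\]
Since $|f(\xi)-f(\bar\xi)|\le\|\xi-\bar\xi\|$, this bound and \eqref{eq:round} yield \eqref{eq:cc} with $\sigma=\sqrt B\,KN^{1/2-s/4}$.

If $L\le\frac14\log N$, take $s=3/2-\sqrt{L/\log N}$. Then $\sigma\le N^{1/8}\exp(C\sqrt{L\log N})$. If $L>\frac14\log N$ and $C\ge1$, the announced diameter exceeds $\sqrt N$, and the bounded differences inequality suffices.
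\end{proof}

\begin{remark}
The rescaling $\phi\mapsto\phi(\lambda\,\cdot)/\lambda$ preserves convexity and the Lipschitz constant. For arbitrary weights, Theorem~\ref{th:net}(b) therefore holds with $\sigma$ multiplied by $\prod_l\|W_l\|$. This gives a depth separation on the cube that does not depend on the widths. The function \eqref{eq:deep} is computed at logarithmic depth with weights of norm one. Suppose that a network of depth $L$ with convex $1$-Lipschitz activations, followed by a unit linear form, approximates it in $L^2$ to within half its standard deviation. Then
\[
\prod_l\|W_l\|\ge cN^{1/8}\exp\big(-C\sqrt{L\log N}\big).
\]
\end{remark}

\appendix
\section{Proof of the inequality for random walks}

We keep the notation of Lemma~\ref{le:walk}. The functions $j_m$ are bounded. By Jensen's inequality, they are nonnegative and nondecreasing in $m$. Their definition gives
\begin{equation}\label{eq:tele}
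\E\,j_m(y+T_k)=j_{m+k}(y)-j_k(y),\qquad\sum_{k=0}^{m-1}\E\,j_1(y+T_k)=j_m(y).
\end{equation}

\begin{lemma}\label{le:sqrt}
There is a universal $c_0>0$ such that $j_M\ge c_0\sqrt M\,j_1$ pointwise, for all $M\ge1$.
\end{lemma}

\begin{proof}
Changing the sign of the steps if necessary, it suffices to consider a point $-y$ with $y\ge0$. There, $j_m(-y)=2\E(T_m-y)_+$. Let $q=\PP(T_1>y)$. We may assume that $q>0$, and $q<1$ because the steps are centered.

Condition each step on whether it exceeds $y$. Its conditional expectation is a positive multiple of the centered indicator of that event. By rescaling the steps and $y$, we may assume that the multiple is $1$. If $B_m$ is binomial with parameters $m$ and $q$, Jensen's inequality gives
\[
\E(T_m-y)_+\ge F(m):=\E(B_m-mq-y)_+.
\]
Equality holds for $m=1$, and $F(1)=q\delta$ with $\delta=1-q-y>0$. The function $F$ is nondecreasing. Set $w=q(1-q)$, so that $F(1)\le w\le\sqrt w$.

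Suppose first that $V=Mw\ge64$. The variable $B_M-Mq$ has variance $V$ and fourth moment at most $3V^2+V\le4V^2$. By H\"older's inequality, $\E|B_M-Mq|\ge\sqrt V/2$. Since $y\le1$,
\[
F(M)\ge\sqrt V/4-1\ge\sqrt V/8\ge\sqrt M\,F(1)/8.
\]

Next, we claim that $F(m)\ge mF(1)/4$ whenever $mw\le1/8$. If $q\ge1/2$, then $m(1-q)\le1/4$, and
\[
F(m)\ge q^m\big(m(1-q)-y\big)\ge\tfrac34m\delta.
\]
If $q\le1/2$, then $mq\le1/4$. Put $b=(m-1)q$. We have $\PP(B_m=1)\ge\frac34mq$ and $\PP(B_m=2)\ge\frac38mqb$. On the first event $B_m-mq-y=\delta-b$, and on the second this quantity is at least $3/4$. Therefore
\[
F(m)\ge\tfrac34mq(\delta-b)_++\tfrac9{32}mqb\ge\tfrac14mq\delta,
\]
which proves the claim.

If $Mw<64$, apply the claim with $m=\lfloor M/512\rfloor$. It gives $F(M)\ge\max(1,m/4)F(1)\ge cMF(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:walk}]
Let $\Lambda=\lceil4/c_0^2\rceil$. Lemma~\ref{le:sqrt}, applied to steps distributed as $T_M$, gives $j_{\Lambda M}\ge2j_M$. By \eqref{eq:tele}, for $0\le k\le M$ and every $y$,
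\begin{equation}\label{eq:harnack}
\E\,j_{\Lambda M}(y+T_k)\ge j_{\Lambda M}(y)-j_M(y)\ge j_M(y).
\end{equation}
Write $Y_m=y+T_m$ and set
\[
A=\sum_{m=0}^{M-1}j_1(Y_m),\qquad I=\sum_{m=0}^{M-1}\E\big[j_1(Y_m)j_M(Y_m)\big].
\]
The Markov property and \eqref{eq:tele} give
\[
\E A^2\le2\sum_{m=0}^{M-1}\E\big[j_1(Y_m)j_{M-m}(Y_m)\big]\le2I.
\]
The Markov property and \eqref{eq:harnack} give $I\le\E[A\,j_{\Lambda M}(Y_M)]$. By the Cauchy--Schwarz inequality, these two bounds imply $I\le2\E\,j_{\Lambda M}(Y_M)^2$. Using Lemma~\ref{le:sqrt} once more,
\[
\sum_{m=0}^{M-1}\E\,j_1(Y_m)^2\le\frac I{c_0\sqrt M}\le\frac2{c_0\sqrt M}\,\E\,j_{\Lambda M}(Y_M)^2.\qedhere
\]
\end{proof}

\end{document}
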